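# A short convergence proof for the inexact Variable Metric Forward-Backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a coercive function on $\mathbb R^N$ which is the sum of a proper lower semicontinuous convex function $R$ and a differentiable function whose gradient is Lipschitzian on the domain of $R$. Suppose that $G$ satisfies a Kurdyka-Łojasiewicz inequality of power type on bounded sets. Chouzenoux, Pesquet and Repetti proved that the relaxed inexact Variable Metric Forward-Backward algorithm, run with majorant metrics and suitably bounded parameters, then generates sequences of finite length which converge to a critical point of $G$. We give a short self-contained proof of their theorem. Each iteration is measured by the decrease of the linearized objective instead of the length of the step. Finite length then follows from a single telescoping inequality. The proof also shows that the additional condition which these authors impose on the relaxation step holds automatically.

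## 1 Introduction

The problem addressed in this note is to

$$\text{find}\quad \hat x\in\operatorname{Argmin} G,\qquad G=F+R, \tag{1}$$

where $G\colon\mathbb R^N\to(-\infty,+\infty]$ is coercive, $R$ is proper, lower semicontinuous and convex, and $F$ is differentiable with a Lipschitzian gradient on $\operatorname{dom}R$. For a symmetric positive definite matrix $U$, write $\|x\|_U=(x^\top Ux)^{1/2}$. Given such matrices $A_k$, step sizes $\gamma_k$ and relaxation parameters $\lambda_k$, the Variable Metric Forward-Backward (VMFB) algorithm iterates

$$
\begin{aligned}
y_k&=\operatorname*{argmin}_{y\in\mathbb R^N}\Big\{R(y)+(y-x_k)^\top\nabla F(x_k)+\tfrac1{2\gamma_k}\|y-x_k\|_{A_k}^2\Big\},\\
x_{k+1}&=x_k+\lambda_k(y_k-x_k).
\end{aligned}\tag{2}
$$

For convex $F$, its convergence is studied in [2]. Without convexity, the usual tool is the Kurdyka-Łojasiewicz (KL) inequality [3–7]. Chouzenoux, Pesquet and Repetti used it to prove that an inexact form of (2) converges when the matrices $A_k$ define quadratic majorants of $F$ [1, Thm. 3.1].

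The difficulty comes from the relaxation. The objective decreases along $(x_k)_{k\in\mathbb N}$, whereas small subgradients are available only along $(y_k)_{k\in\mathbb N}$. The abstract theorem of [6], which needs both properties on one sequence, therefore does not apply directly. In [1], the two sequences are linked by assuming that, for some $\underline\alpha\in(0,1]$,

$$(\forall k\in\mathbb N)\qquad G(x_{k+1})\le(1-\underline\alpha)G(x_k)+\underline\alpha\,G(y_k), \tag{3}$$

and the conclusion is drawn from a summability lemma on four coupled sequences.

Later works deal with this difficulty in three ways. A simplified argument without (3) is proposed in [8], under an extra lower bound on $\gamma_k^{-1}A_k$ in terms of the Lipschitz constant of $\nabla F$. In [9], the algorithm is modified so that $G(x_{k+1})\le G(y_k)$. Finally, more general convergence frameworks have been built on a surrogate function with an additional variable [10, 11] or on approximate subdifferentials [12].

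Our contribution is a direct proof of the whole of [1, Thm. 3.1], under a subset of its assumptions. Let $\delta_k^2$ be the decrease from $x_k$ to $y_k$ predicted by linearizing $F$, and let $\xi=\lim G(x_k)$. The values $G(x_k)$ and $G(y_k)$ differ by $O(\delta_k^2)$. Once the KL exponent $\theta$ has been raised to at least $1/2$, the KL inequality at $y_k$ thus gives

$$(G(x_k)-\xi)^\theta=O(\delta_k).$$

This is the estimate available for smooth gradient descent, and the classical telescoping argument applies to it. The individual ingredients are known, and their sources are given in Remark 3.2.

Section 2 states the assumptions and the algorithm. Section 3 contains the proof, which consists of Lemma 3.1 and Theorem 3.1, together with some by-products. Section 4 illustrates the argument on a scalar example.

## 2 Optimization method

### 2.1 Background and assumptions

**Definition 2.1.** [16, Def. 8.3] Let $\psi\colon\mathbb R^N\to(-\infty,+\infty]$ be finite at $x$. The *Fréchet subdifferential* $\hat\partial\psi(x)$ is the set of vectors $t$ such that
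$$\psi(y)\ge\psi(x)+(y-x)^\top t+o(\|y-x\|)\quad\text{as } y\to x.$$
The *subdifferential* $\partial\psi(x)$ is the set of limits of vectors $t_k\in\hat\partial\psi(y_k)$ with $y_k\to x$ and $\psi(y_k)\to\psi(x)$. The point $x$ is *critical* if $0\in\partial\psi(x)$.

**Assumption 2.1.**

(i) $R\colon\mathbb R^N\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex.

(ii) $F\colon\mathbb R^N\to\mathbb R$ is differentiable, and $\nabla F$ is $L$-Lipschitzian on $\operatorname{dom}R$ for some $L>0$.

(iii) $G=F+R$ is coercive, that is, $G(x)\to+\infty$ as $\|x\|\to+\infty$.

**Remark 2.1.** We shall use three standard consequences of this assumption.

(i) Since $G$ is lower semicontinuous and coercive, its lower level sets are compact and it is bounded from below.

(ii) Since $R$ is convex, $r\in\partial R(y)$ means that [16, Prop. 8.12]
$$(\forall x\in\mathbb R^N)\qquad R(x)\ge R(y)+(x-y)^\top r. \tag{4}$$
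Adding the first-order expansion of $F$ at $y$ shows that $\nabla F(y)+r\in\hat\partial G(y)\subset\partial G(y)$.

(iii) For $x$ and $y$ in the convex set $\operatorname{dom}R$, integrating $\nabla F$ along $[x,y]$ gives
$$\big|F(y)-F(x)-(y-x)^\top\nabla F(x)\big|\le\tfrac L2\|y-x\|^2. \tag{5}$$

The KL inequality is taken in the same form as in [1].

**Assumption 2.2.** For each $\xi\in\mathbb R$ and each bounded set $E\subset\mathbb R^N$, there are $\kappa>0$, $\zeta>0$ and $\theta\in[0,1)$ such that
$$\kappa\,|G(x)-\xi|^\theta\le\|t\| \tag{6}$$
whenever $x\in E$, $|G(x)-\xi|\le\zeta$ and $t\in\partial G(x)$. Here $0^0=0$.

### 2.2 Majorant metric

A symmetric matrix $A_k\in\mathbb R^{N\times N}$ is attached to each iterate $x_k$.

**Assumption 2.3.**

(i) For every $k\in\mathbb N$ and $x\in\operatorname{dom}R$,
$$F(x)\le F(x_k)+(x-x_k)^\top\nabla F(x_k)+\tfrac12\|x-x_k\|_{A_k}^2. \tag{7}$$

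(ii) The eigenvalues of all the matrices $A_k$ are bounded from below by some $\underline\nu>0$.

### 2.3 Inexact algorithm

Fix $\tau>0$ and $x_0\in\operatorname{dom}R$. At iteration $k\in\mathbb N$, the inexact VMFB algorithm of [1] selects $y_k\in\mathbb R^N$ and $r_k\in\partial R(y_k)$ satisfying

$$R(y_k)+(y_k-x_k)^\top\nabla F(x_k)+\gamma_k^{-1}\|y_k-x_k\|_{A_k}^2\le R(x_k), \tag{8a}$$

$$\|\nabla F(x_k)+r_k\|\le\tau\|y_k-x_k\|_{A_k}, \tag{8b}$$

and sets

$$x_{k+1}=x_k+\lambda_k(y_k-x_k). \tag{8c}$$

**Assumption 2.4.** There are $\overline\eta>0$ and $\underline\lambda>0$ such that, for every $k\in\mathbb N$,
$$0<\gamma_k\lambda_k\le2-\overline\eta\qquad\text{and}\qquad\underline\lambda\le\lambda_k\le1.$$

By (8a) and the convexity of $\operatorname{dom}R$, all the points $x_k$ and $y_k$ lie in $\operatorname{dom}R$.

**Remark 2.2.** All the above assumptions are made in [1, Thm. 3.1]. That theorem also assumes Condition (3), the continuity of $R$ on its domain, an upper bound on the matrices $A_k$, and a positive lower bound on $\gamma_k\lambda_k$. We need none of these four. The last two ensure that the exact iteration (2) is an instance of (8) for a suitable $\tau$, but they play no role once sequences satisfying (8) are given.

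## 3 Convergence analysis

### 3.1 Descent properties

For every $k\in\mathbb N$, set

$$\delta_k=\Big(R(x_k)-R(y_k)-(y_k-x_k)^\top\nabla F(x_k)\Big)^{1/2},\qquad t_k=\nabla F(y_k)+r_k. \tag{9}$$

The number $\delta_k$ is well defined by (8a), and $t_k\in\hat\partial G(y_k)$ by Remark 2.1(ii).

**Lemma 3.1.** *Under Assumptions 2.1, 2.3 and 2.4, there exist $\mu>0$ and $C>0$ such that, for every $k\in\mathbb N$,*

$$G(x_{k+1})\le G(x_k)-\mu\delta_k^2, \tag{10}$$

$$\|y_k-x_k\|\le C\delta_k,\qquad\|t_k\|\le C\delta_k,\qquad|G(y_k)-G(x_k)|\le C\delta_k^2. \tag{11}$$

*Proof.* Condition (8a) reads $\|y_k-x_k\|_{A_k}^2\le\gamma_k\delta_k^2$. Adding (7) at $x=x_{k+1}$ to the convexity inequality $R(x_{k+1})\le R(x_k)+\lambda_k(R(y_k)-R(x_k))$ gives

$$G(x_{k+1})-G(x_k)\le-\lambda_k\delta_k^2+\frac{\lambda_k^2}2\|y_k-x_k\|_{A_k}^2\le-\frac{\lambda_k}2(2-\gamma_k\lambda_k)\,\delta_k^2.$$

Hence (10) holds with $\mu=\underline\lambda\,\overline\eta/2$. Next, using in turn $\gamma_k\le2/\underline\lambda$, (8b) and (5), we get

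$$
\begin{aligned}
\sqrt{\underline\nu}\,\|y_k-x_k\|&\le\|y_k-x_k\|_{A_k}\le\sqrt{2/\underline\lambda}\;\delta_k,\\
\|t_k\|&\le L\|y_k-x_k\|+\tau\|y_k-x_k\|_{A_k},\\
|G(y_k)-G(x_k)+\delta_k^2|&=|F(y_k)-F(x_k)-(y_k-x_k)^\top\nabla F(x_k)|\le\tfrac L2\|y_k-x_k\|^2.
\end{aligned}
$$

Substituting the first line into the other two yields (11). ∎

The following consequence is not used in the sequel.

**Corollary 3.1.** *Under Assumptions 2.1, 2.3 and 2.4, Condition (3) holds with $\underline\alpha=\min\{1,\mu/C\}$.*

*Proof.* By (11) and (10), $\underline\alpha\,(G(x_k)-G(y_k))\le\mu\delta_k^2\le G(x_k)-G(x_{k+1})$. ∎

### 3.2 Convergence result

**Theorem 3.1.** *Let $(x_k)_{k\in\mathbb N}$ and $(y_k)_{k\in\mathbb N}$ be generated by Algorithm (8), and suppose that Assumptions 2.1–2.4 hold. Then:*

(i) *Both sequences converge to the same critical point $\hat x$ of $G$.*

(ii) *Both have finite length:*
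$$\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|<+\infty,\qquad\sum_{k=0}^{+\infty}\|y_{k+1}-y_k\|<+\infty.$$

(iii) *$G(x_k)$ and $G(y_k)$ tend to $G(\hat x)$, and $(G(x_k))_{k\in\mathbb N}$ is nonincreasing.*

*Proof.* By (10) and Remark 2.1(i), $(G(x_k))_{k\in\mathbb N}$ is nonincreasing with a finite limit $\xi$, the sequence $(x_k)_{k\in\mathbb N}$ is bounded, and $\delta_k\to0$. By (11), the set $E=\{y_k\mid k\in\mathbb N\}$ is bounded, $y_k-x_k\to0$, $t_k\to0$ and $G(y_k)\to\xi$. Put $g_k=G(x_k)-\xi\ge0$.

Let $\kappa,\zeta,\theta$ be given by Assumption 2.2 for $\xi$ and $E$. We may take $\zeta\le1$. Increasing $\theta$ then preserves (6), so we may also take $\theta\in[1/2,1)$. Choose $k^*$ such that $|G(y_k)-\xi|\le\zeta$ and $\delta_k\le1$ for every $k\ge k^*$. For such $k$, the subadditivity of $s\mapsto s^\theta$, together with (6) and (11), gives

$$g_k^\theta\le|G(y_k)-\xi|^\theta+|G(x_k)-G(y_k)|^\theta\le\kappa^{-1}C\delta_k+C^\theta\delta_k^{2\theta}\le\beta\delta_k, \tag{12}$$

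where $\beta=\kappa^{-1}C+C^\theta$. Combining this with (10), we obtain

$$\mu\delta_k^2\le g_k-g_{k+1}\le g_k^\theta\int_{g_{k+1}}^{g_k}\frac{ds}{s^\theta}\le\beta\delta_k\int_{g_{k+1}}^{g_k}\frac{ds}{s^\theta}. \tag{13}$$

Thus $\delta_k\le(\beta/\mu)\int_{g_{k+1}}^{g_k}s^{-\theta}\,ds$, which is also true when $\delta_k=0$. Summing these inequalities gives

$$(\forall k\ge k^*)\qquad\sum_{j=k}^{+\infty}\delta_j\le\frac\beta\mu\int_0^{g_k}\frac{ds}{s^\theta}=\frac{\beta\,g_k^{1-\theta}}{\mu(1-\theta)}<+\infty. \tag{14}$$

Since $x_{k+1}$ lies on the segment $[x_k,y_k]$, (11) yields
$$\|x_{k+1}-x_k\|\le C\delta_k,\qquad\|y_{k+1}-y_k\|\le\|y_{k+1}-x_{k+1}\|+\|x_{k+1}-y_k\|\le C(\delta_{k+1}+\delta_k).$$
This proves (ii). Both sequences therefore converge, and they have the same limit $\hat x$ because $y_k-x_k\to0$.

Lower semicontinuity gives $G(\hat x)\le\xi$. Conversely, the vectors $r_k=t_k-\nabla F(y_k)$ are bounded by Assumption 2.1(ii), so (4) gives
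$$G(\hat x)\ge G(y_k)+F(\hat x)-F(y_k)+(\hat x-y_k)^\top r_k\longrightarrow\xi.$$
Hence $G(\hat x)=\xi$, which proves (iii).

Finally, $y_k\to\hat x$, $G(y_k)\to G(\hat x)$, $t_k\in\hat\partial G(y_k)$ and $t_k\to0$. By Definition 2.1, $0\in\partial G(\hat x)$, which proves (i). ∎

The same inequalities give rates of the usual form [5, 7].

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\theta\in[1/2,1)$ be an exponent for which Assumption 2.2 holds with $\xi=G(\hat x)$ and $E=\{y_k\mid k\in\mathbb N\}$. If $\theta=1/2$, then $\|x_k-\hat x\|=O(q^k)$ for some $q\in(0,1)$. If $\theta>1/2$, then $\|x_k-\hat x\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* By (14), $\|x_k-\hat x\|=O(g_k^{1-\theta})$, so we may suppose that $g_k>0$ for all $k$. By (10) and (12), $g_k-g_{k+1}\ge c\,g_k^{2\theta}$ for $k\ge k^*$, where $c=\mu/\beta^2$. If $\theta=1/2$, this gives $g_{k+1}\le(1-c)g_k$. If $\theta>1/2$, it gives
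$$g_{k+1}^{1-2\theta}-g_k^{1-2\theta}=(2\theta-1)\int_{g_{k+1}}^{g_k}s^{-2\theta}\,ds\ge(2\theta-1)c,$$
so that $g_k=O(k^{-1/(2\theta-1)})$. ∎

**Remark 3.1.** The brevity of the proof does not depend on the power form of (6). Suppose instead that, for each $\xi$ and each bounded $E$, there are $\zeta>0$ and a nonincreasing integrable function $\chi\colon(0,\zeta]\to(0,+\infty)$ such that
$$\chi(G(x)-\xi)\,\|t\|\ge1\quad\text{whenever } x\in E,\ \ 0<G(x)-\xi\le\zeta,\ \ t\in\partial G(x).$$
Let $k$ be large and $g_k>0$. If $G(y_k)-\xi\ge g_k/2$, then (11) gives $1\le C\delta_k\,\chi(g_k/2)$. Otherwise, it gives $g_k/2\le C\delta_k^2$. In both cases $1\le\delta_k\,\omega(g_k)$, where
$$\omega(s)=C\chi(s/2)+\sqrt{2C/s}$$
is nonincreasing and integrable near $0$. By (10),
$$\mu\delta_k\le(g_k-g_{k+1})\,\omega(g_k)\le\int_{g_{k+1}}^{g_k}\omega(s)\,ds.$$
Since $g_k=0$ forces $\delta_k=0$, the sequence $(\delta_k)_{k\in\mathbb N}$ is again summable. The rest of the proof of Theorem 3.1 is unchanged.

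We close this section by relating the proof to earlier work.

**Remark 3.2.**

(i) *Origin of the ingredients.* The computation leading to (10) and the bound on $t_k$ follow [1], except that we keep the term $\delta_k^2$ instead of replacing it by a squared step length. Measuring progress by a predicted decrease is standard in line-search methods [13, 9], and it is used in the KL analyses of [10, 11]. Raising the exponent and splitting a power of a sum, as in (12), are familiar from the calculus of KL exponents [14] and from the analysis of non-descent methods [15]. The summation (13)–(14) is the discrete form of Łojasiewicz's argument; see [4] and [7, Thm. 5].

(ii) *The original proof.* Besides its descent lemmas, [1] uses Condition (3), the four-sequence Lemma 3.3, and a separate argument for $\theta=0$. Inequality (12) replaces all three.

(iii) *The surrogate approach.* The works [10, 11] are the closest to ours in spirit. They use a subgradient bound at an auxiliary point, and [10] applies the KL inequality to $(x,\rho)\mapsto G(x)+\rho^2/2$. Lemma 3.1 could be fed into the abstract scheme of [11], so we do not claim that removing (3) is beyond the reach of existing tools. In addition to Lemma 3.1, however, that route needs the KL property of the surrogate (see [12, Cor. 2.1]) and the proof of [11, Thm. 5]. The latter derives a recursion between successive terms, applies the arithmetic-geometric mean inequality, and absorbs a partial sum. None of these steps occurs here, because (12) compares $g_k$ and $\delta_k$ at the same index. In return, the frameworks of [11, 12] cover many other algorithms.

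(iv) *The simplification proposed in [8].* Its Theorem 8 requires the extra lower bound on the metrics mentioned in Section 1, so it does not contain [1, Thm. 3.1]. Its key estimate [8, Lemma 4, Eq. (19)] also needs repair. As printed, the right-hand side is negative for every nontrivial step. With the sign reversed, it still fails, in the notation of [8], for $h(x)=x^2$, $x^*=0$, $\phi(s)=\sqrt s$, $x=1$, $y=1/2$, $a=3$ and $b=2$.

## 4 Application to a scalar example

Take $N=1$, $F=0$, $R=|\cdot|$, $A_k=\gamma_k=\tau=1$, $\lambda_k=1/2$ and $x_0=1$. Assumptions 2.1–2.4 hold. In Assumption 2.2 one can take $\kappa=1$ and $\theta=0$, with $\zeta<|\xi|$ when $\xi\ne0$. The further assumptions listed in Remark 2.2 hold as well. The exact iteration (2) satisfies (8), with

$$x_k=r_k=2^{-k},\qquad y_k=0,\qquad g_k=\delta_k^2=2^{-k}.$$

Here $\partial G(x_k)=\{1\}$ for every $k$, although the steps tend to zero. The relative error condition of [6] thus fails along $(x_k)_{k\in\mathbb N}$. The inequality $G(x_{k+1})\le G(y_k)$ enforced in [9] fails too.

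The example also explains the two choices made in Section 3. First, $|G(y_k)-G(x_k)|=2^{-k}$ is not $O(\|y_k-x_k\|^2)$, so the step length cannot replace $\delta_k$ in (11). Second, $g_k^\theta=O(\delta_k)$ holds only for $\theta\ge1/2$, so the exponent must be raised to obtain (12).

Finally, $x_k\neq y_k$ for all $k$. The treatment of the case $\theta=0$ in the preprint version of [1] asserts that $x_k=y_k$ for large $k$, and this can therefore fail under relaxation. The statement of the theorem is unaffected, since the proof above covers that case.

## References

[1] Chouzenoux, E., Pesquet, J.-C., Repetti, A.: Variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function. J. Optim. Theory Appl. **162**(1), 107–132 (2014). Statement numbers refer to the preprint hal-00789970 (2013)

[2] Combettes, P.L., Vũ, B.C.: Variable metric forward-backward splitting with applications to monotone inclusions in duality. Optimization **63**(9), 1289–1318 (2014)

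[3] Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels. In: Les Équations aux Dérivées Partielles, pp. 87–89. CNRS, Paris (1963)

[4] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**(2), 531–547 (2005)

[5] Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)

[6] Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. Math. Program. **137**, 91–129 (2013)

[7] Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for Kurdyka-Łojasiewicz functions and general convergence rates. J. Optim. Theory Appl. **165**(3), 874–900 (2015). Statement numbers refer to arXiv:1405.1357

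[8] Chancelier, J.-P.: Auxiliary problem principle and inexact variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function. arXiv:1508.02994, version dated August 13, 2015

[9] Bonettini, S., Loris, I., Porta, F., Prato, M., Rebegoldi, S.: On the convergence of a linesearch based proximal-gradient method for nonconvex optimization. Inverse Problems **33**(5), 055005 (2017)

[10] Bonettini, S., Prato, M., Rebegoldi, S.: New convergence results for the inexact variable metric forward-backward method. Appl. Math. Comput. **392**, 125719 (2021)

[11] Bonettini, S., Ochs, P., Prato, M., Rebegoldi, S.: An abstract convergence framework with application to inertial inexact forward-backward methods. Comput. Optim. Appl. **84**(2), 319–362 (2023). Statement numbers refer to arXiv:2302.07545

[12] Xu, J., Li, G., Pong, T.K.: Kurdyka-Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263 (2026)

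[13] Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Math. Program. **117**, 387–423 (2009)

[14] Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. **18**, 1199–1232 (2018)

[15] Qiu, J., Ma, B., Li, X., Milzarek, A.: A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273 (2024)

[16] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
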